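# A Switching Lemma for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A switching lemma for $AC^0$ circuits is proved with no assumption on the distribution of the input. It implies that, under every distribution, an $AC^0$ function can be predicted with error $n^{-\epsilon}$ after about $n^\epsilon$ random inputs have been erased. This is used to prove Slote's conjecture that a constant-depth quantum circuit followed by an $AC^0$ circuit cannot approximate parity. The proof allows arbitrary entangled advice. It is also shown that the same model does compute parity when given quasi-polynomially many copies of its input.

## 1 INTRODUCTION

Furst, Jackson, and Smith [FJS91] carried the spectral theory of $AC^0$ functions [LMN89] from the uniform distribution to product distributions. They first showed that random restrictions still simplify a circuit. From this they derived a Dropoff Lemma, which says that little of the function lies on high-order basis vectors. They asked how much further the theory could go, and singled out the distributions produced by passing uniform bits through a constant-depth circuit.

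The theory has since reached arbitrary product spaces [BOW10] and many high-temperature graphical models [CGMV26, FYYZ26]. Each extension assumes that the input variables are independent or weakly dependent. Some hypothesis is needed if the goal is approximation by polynomials of small degree [BIVW16, BDF+22].

We show that no hypothesis is needed for the restriction step. Draw an input from any distribution on strings over a fixed alphabet, and reveal all but $n^\epsilon$ randomly chosen positions. With high probability, a polynomial-size constant-depth circuit then agrees with a constant-width DNF in the remaining positions. A Dropoff Lemma for every distribution follows. The number of hidden positions is much smaller than in the product case, and this is unavoidable: the statement is false for $\sqrt n$ positions.

Our main application is to distributions produced by constant-depth *quantum* circuits with bounded fan-in, the class $QNC^0$. These circuits solve search problems that classical constant-depth circuits cannot [BGK18, BKST19], and they do so by hiding parities in their output. Slote [Slo24] conjectured that an $AC^0$ circuit which reads this output nevertheless cannot achieve constant correlation with the parity of the input. He proved the conjecture when the quantum circuit has no ancillas, and when the classical circuit has linear size. We prove it in full, even when the ancillas start in an arbitrary entangled state. The proof bounds the whole high-order spectrum, so it also gives a learning algorithm for the model running in time $2^{n^{1-\Omega(1)}}$.

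One might suspect that the quantum circuit is simply useless for decision problems. We show that it is not. Given $n^{O(\log n)}$ copies of the input, the model computes every symmetric function. Hence, at polynomial size, it computes total Boolean functions outside $AC^0$.

After fixing notation, we describe a spectrum that makes sense for an arbitrary distribution. We then prove the switching lemma and the Dropoff Lemma. The two results on quantum circuits come next. We close with a comparison to earlier methods and some open questions.

## 2 DEFINITIONS AND NOTATION

An input is a string $x\in\Sigma^n$, where $\Sigma$ is an alphabet of constant size $c$. Its positions are called *sites*. For a set $R$ of sites, $\bar R$ is the complement and $x_R$ is the part of $x$ on $R$. The letter $q$ denotes a distribution on $\Sigma^n$. A set is *$p$-random* if it contains each site independently with probability $p$. Random sets are always chosen independently of the input.

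A *pattern* is a pair $(T,a)$, where $T$ is a set of sites and $a\in\Sigma^T$. Its *support* is $T$ and its *width* is $|T|$. A string $x$ *satisfies* the pattern if $x_T=a$. There are at most $(1+cr)^w$ patterns of width at most $w$ on $r$ sites. A *$w$-DNF* is a set of patterns of width at most $w$, called its *terms*. It has value 1 at $x$ if $x$ satisfies some term, and value 0 otherwise.

A *circuit* consists of AND and OR gates of unbounded fan-in and fan-out. Each of its inputs is an arbitrary Boolean function of one site, which takes care of negations. Its *size* is the number of gates. Boolean functions have range $\{0,1\}$.

We write $A$ for a positive integer bounding the exponent of the size. The phrase "for large $n$" refers to a threshold that depends only on the constants in the statement, and never on $q$.

## 3 A SPECTRUM FOR FUNCTIONS SAMPLED UNDER ARBITRARY DISTRIBUTIONS

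### 3.1 RATIONALE

Give the real functions on the support of $q$ the inner product $\langle f,g\rangle=E_q[fg]$. Define the *erasure operator*

$$T_pf=E_R\big[\,E_q[f\mid x_{\bar R}]\,\big],$$

where $R$ is $p$-random. This is the noise operator used in [CGMV26]. The idea of replacing the Fourier basis by the eigenfunctions of a resampling process goes back to [KM15].

The operator $T_p$ is an average of orthogonal projections. It therefore has an orthonormal eigenbasis $\psi_j$, with eigenvalues $\lambda_j\in[0,1]$. Writing $\hat f_j=\langle f,\psi_j\rangle$, we have

$$\sum_j(1-\lambda_j)\hat f_j^{\,2}=\langle f,(I-T_p)f\rangle=E_R\big\|f-E_q[f\mid x_{\bar R}]\big\|^2. \tag{1}$$

Suppose that $q$ is a product distribution on bits, with means $\mu_i$ and standard deviations $\sigma_i>0$. Then the eigenbasis can be taken to be the basis $\phi_B=\prod_{i\in B}(x_i-\mu_i)/\sigma_i$ of [FJS91]. The eigenvalue of $\phi_B$ is $(1-p)^{|B|}$, so a small eigenvalue means a high order. For general $q$, equation (1) says that the high-order spectrum of $f$ is small if $f$ can be predicted after a random erasure.

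### 3.2 WHAT CAN BE HOPED FOR

For product distributions, $AC^0$ functions tolerate an erasure rate of $1/\mathrm{polylog}\,n$. Two examples show that general distributions behave differently. In both, the input is a binary matrix and $f$ asks whether some row is all ones.

First, let the sites be the $n=k^2$ cells of a $k\times k$ matrix. Independently, each row is all ones with probability $1/k$, and otherwise has a single zero in a uniform position. Erase at rate $p=1/k$. With probability at least $e^{-3}-o(1)$, exactly one row shows no zero, and that row has exactly one erased cell. The conditional probability that $f=1$ is then $1/(2-1/k)$. So no general theorem can tolerate the rate $n^{-1/2}$.

Second, let the sites be the $n$ columns of a matrix with $n^2$ rows. Each row is now all ones with probability $1/n^2$, and otherwise has a single uniformly placed zero. Erase one column. About $n$ rows show no zero, and each is independently all ones with conditional probability about $1/n$. Thus $f=1$ with conditional probability close to $1-1/e$. So over large alphabets even one erasure is too many, and a proof must use the bound on $c$.

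## 4 THE DROPOFF LEMMA

The standard proofs of switching lemmas change some input values and bound the resulting change in probability. Under an arbitrary distribution the changed input may have probability zero. We therefore consider only changes that the distribution itself is likely to make. The argument has four steps.

1. A small random set of sites rarely contains a large minimal hitting set for a fixed family of narrow terms.
2. Hence, if a DNF is false at $x$, a few sites meet all the likely ways of making it true inside a random set $S$.
3. Inside a much smaller random set $R\subseteq S$, only a constant number of those sites survive, and unlikely changes can be ignored.
4. Since nothing is assumed about the distribution, the argument can be repeated on the conditional distribution.

### 4.1 RANDOM SETS CONTAIN NO LARGE MINIMAL HITTING SET

A *hitting set* for a family of sets is a set that meets every member. It is *minimal* if no proper subset is a hitting set. The first lemma is the familiar bounded search tree argument.

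**Lemma 1** *Let $\mathcal H$ be a family of sets of at most $w$ sites each. Let $S$ be a uniform set of $m$ sites, where $wm\le n$. For any $t>0$, the probability that $S$ contains a minimal hitting set for $\mathcal H$ of size at least $t$ is at most $(wm/n)^t$.*

**Proof:** Rounding up, we may assume that $t$ is an integer. Order $\mathcal H$. Call a sequence $i_1,\dots,i_t$ *greedy* if each $i_j$ lies in the first member of $\mathcal H$ that misses $\{i_1,\dots,i_{j-1}\}$. There are at most $w^t$ greedy sequences. Each has distinct entries, so it lies in $S$ with probability at most $(m/n)^t$.

A minimal hitting set $B$ with $|B|\ge t$ contains a greedy sequence. Indeed, any fewer than $t$ elements of $B$ miss some member of $\mathcal H$, and $B$ meets the first such member. □

### 4.2 FEW SITES MEET ALL LIKELY CHANGES

Fix $\theta\in(0,1]$. Let $x$ be drawn from $q$, and let $S$ be as in Lemma 1. A pattern $(T,a)$ with $T\subseteq S$ is *likely* if its conditional probability under $q$, given $x_{\bar S}$, is at least $\theta$. This depends only on $S$ and $x_{\bar S}$.

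Suppose that $G$ is a DNF with $G(x)=0$. A term of $G$ is *threatening* if it agrees with $x$ outside $S$ and its part inside $S$ is likely. The *defect* of such a term is the set of sites at which it disagrees with $x$. A defect is a nonempty subset of $S$.

**Lemma 2** *For any $w$-DNF $G$ and positive integer $M$, the probability that $G(x)=0$ and $G$ has $M$ threatening terms with pairwise disjoint defects is at most*

$$\frac2\theta\left(\frac{wm}{n}\right)^{\theta M/2}.$$

**Proof:** Given $S$ and $x$, draw $x'$ from $q$ conditioned on $x'_{\bar S}=x_{\bar S}$. For each fixed $S$ the distribution of $x'$ is $q$. Hence $x'$ is independent of $S$.

Let $\mathcal H$ be the family of supports of the terms of $G$ that $x'$ satisfies. Let $\mathcal E$ be the event that $S$ contains a minimal hitting set for $\mathcal H$ of size at least $\theta M/2$. Conditioning on $x'$ and applying Lemma 1 gives

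$$\Pr[\mathcal E]\le(wm/n)^{\theta M/2}.$$

Now fix any $S$ and $x$ for which the event in the statement holds, and fix the $M$ terms. Each is satisfied by $x'$ with probability at least $\theta$. The number $Y$ of them that $x'$ satisfies has $E[Y]\ge\theta M$ and $Y\le M$. Therefore $Y\ge\theta M/2$ with probability at least $\theta/2$.

Let $\Delta=\{i:x_i\ne x'_i\}$, a subset of $S$. Since $x$ satisfies no term of $G$, the set $\Delta$ is a hitting set for $\mathcal H$. It meets the support of each of the $Y$ satisfied terms in exactly that term's defect. These defects are disjoint, so every minimal hitting set contained in $\Delta$ has size at least $Y$.

Thus $\mathcal E$ has conditional probability at least $\theta/2$ given the event in the statement, and the bound follows. □

### 4.3 RANDOM RESTRICTIONS

We can now write the negation of a narrow DNF as another narrow DNF.

**Lemma 3 (Switching Lemma)** *Fix positive integers $c,w,A$, and let $n$ be large. Put*

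$$K=16A+16,\qquad m=\lceil n^{1/2}\rceil,\qquad r=\lceil n^{1/(40w)}\rceil .$$

*Let $q$ be any distribution on $\Sigma^n$, and let $\mathcal F$ be a family of at most $n^A$ $w$-DNFs. Draw $x$ from $q$, a uniform set $S$ of $m$ sites, and a uniform subset $R\subseteq S$ of size $r$. For each $F\in\mathcal F$ there is a $K$-DNF $F^*$ on the sites $R$, depending on the random choices only through $S$, $R$ and $x_{\bar R}$, such that*

$$\Pr\big[F^*(x_R)=1-F(x)\text{ for all }F\in\mathcal F\big]\ge1-2n^{-1/20}.$$

**Proof:** Set $\theta=n^{-1/10}$ and $M=\lceil n^{1/5}\rceil$. The number of patterns of width at most $w$ on $R$ is at most $(1+cr)^w\le n^{1/20}$.

Call $z\in\Sigma^R$ *tame* if the pattern $(T,z_T)$ is likely for every $T\subseteq R$ with $|T|\le w$. Write $F[z]$ for the value of $F$ at the string that equals $z$ on $R$ and $x$ elsewhere. The terms of $F^*$ are all patterns $(J,b)$ on $R$, of width at most $K$, such that

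$$F[z]=0\quad\text{for every tame }z\text{ with }z_J=b.$$

This definition does not involve $x_R$. We show that $F^*$ is correct whenever the following four events occur.

*(a) The string $x_R$ is tame.*

Condition on $S$, $R$ and $x_{\bar S}$. Each unlikely pattern is satisfied with probability less than $\theta$. So (a) fails with probability at most $n^{1/20}\theta=n^{-1/20}$.

For the second event, fix $x$, $R$ and $F$. Consider the terms of $F$ that agree with $x$ outside $R$, and group them according to their part inside $R$. Choose one *representative* from each group by a fixed rule. Let $U_F$ be the set of sites outside $R$ that occur in representatives. Then $|U_F|\le wn^{1/20}$, and $U_F$ does not depend on $S$.

*(b) For every $F\in\mathcal F$, $|U_F\cap S|<3A+3$.*

Given $x$ and $R$, the set $S$ is a uniform superset of $R$ of size $m$. So (b) fails with probability at most

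$$n^A\left(wn^{1/20}\,m/n\right)^{3A+3}\le n^A\,(n^{-1/3})^{3A+3}=1/n.$$

Let $\mathcal G$ be the family of all DNFs obtained from members of $\mathcal F$ by assigning constants to fewer than $3A+3$ sites. An assignment deletes the terms that it contradicts and removes the assigned sites from the other terms. The family $\mathcal G$ is not random, and

$$|\mathcal G|\le n^A(1+cn)^{3A+2}\le n^{4A+3}.$$

*(c) No $G\in\mathcal G$ with $G(x)=0$ has $M$ threatening terms with pairwise disjoint defects.*

Since $\theta M\ge n^{1/10}$, Lemma 2 and a union bound show that (c) fails with probability at most $1/n$.

When (c) holds and $G(x)=0$, take a maximal family of pairwise disjoint defects of threatening terms of $G$, and let $J_G$ be their union. In all other cases let $J_G$ be empty. The set $J_G$ can be chosen as a function of $S$ and $x$, and $|J_G|\le wM$. In the first case it meets the defect of every threatening term of $G$.

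*(d) For every $G\in\mathcal G$, $|J_G\cap R|<K$.*

Given $S$ and $x$, the set $R$ is a uniform subset of $S$ of size $r$. So (d) fails with probability at most

$$n^{4A+3}\,(wMr/m)^K\le n^{4A+3}\,(n^{-1/4})^K=1/n.$$

The total probability of failure is at most $2n^{-1/20}$. Assume that all four events occur, and let $F\in\mathcal F$.

If $F(x)=1$, then $x_R$ is a tame string with $F[x_R]=1$. It therefore satisfies no term of $F^*$.

Suppose that $F(x)=0$. Obtain $G$ from $F$ by assigning to the sites of $U_F\cap S$ their values in $x$. Then $G(x)=0$, and $G\in\mathcal G$ by (b). Put $J=J_G\cap R$. We claim that $(J,x_J)$ is a term of $F^*$. Its width is less than $K$ by (d).

If the claim fails, there is a tame $z$ with $z_J=x_J$ and $F[z]=1$. So some term of $F$ agrees with $x$ outside $R$ and has a part $(T,z_T)$ inside $R$. The representative of its group has the same two properties. All of the representative's sites in $S-R$ belong to $U_F\cap S$, and they were removed in forming $G$.

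Hence $G$ has a term that agrees with $x$ outside $S$ and whose part inside $S$ is exactly $(T,z_T)$. This term is threatening because $z$ is tame. Its defect, $\{i\in T:z_i\ne x_i\}$, lies in $R$ and meets $J_G$, so it meets $J$. This contradicts $z_J=x_J$. Therefore $F^*(x_R)=1$. □

### 4.4 BOUNDING THE HIGH-ORDER SPECTRUM

We apply the Switching Lemma once for each layer of the circuit.

**Theorem 1** *For all $c,d,A$ there is an $\epsilon>0$ such that the following holds for large $n$. Let $f:\Sigma^n\to\{0,1\}$ be computed by a circuit of depth $d$ and size at most $n^A$, and let $q$ be any distribution on $\Sigma^n$. Then there are Boolean functions $g_R$, one for each set $R$ of sites, such that*

$$\Pr\big[g_R(x_{\bar R})\ne f(x)\big]\le n^{-\epsilon},$$

*where $x$ is drawn from $q$ and $R$ is $p$-random with $p=n^{\epsilon-1}$.*

**Proof:** Put $n_0=n$, $w_0=1$, $A_0=A$, and

$$n_{\ell+1}=\lceil n_\ell^{1/(40w_\ell)}\rceil,\qquad w_{\ell+1}=16A_\ell+16,\qquad A_{\ell+1}=40w_\ell A_\ell .$$

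The $w_\ell$ are increasing constants, and $n^A\le n_\ell^{A_\ell}$. With $\gamma=A/A_d$ we have $n_\ell\ge n^\gamma$ for all $\ell\le d$. Set $\epsilon=\gamma/21$.

Let $R_0$ be the set of all sites. Choose $R_{\ell+1}\subseteq S_{\ell+1}\subseteq R_\ell$ as in Lemma 3, so that $|R_\ell|=n_\ell$. The *history* at stage $\ell$ consists of the sets $S_1,R_1,\dots,S_\ell,R_\ell$ and the values of $x$ outside $R_\ell$.

At stage $\ell$, each circuit input and each gate $g$ of depth at most $\ell$ will have two $w_\ell$-DNFs $g^1,g^0$ on $R_\ell$, determined by the history. We call the stage *correct* if, at the sampled $x$, every $g^1$ equals $g$ and every $g^0$ equals $1-g$. Stage 0 is always correct, because a function of one site and its negation are both 1-DNFs.

Consider a gate of depth $\ell+1$. If it is an OR, let $F$ be the union of the formulas $h^1$ of its children $h$. If it is an AND, let $F$ be the union of their formulas $h^0$. When stage $\ell$ is correct, $F$ gives the value of the gate in the first case and of its negation in the second.

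Condition on the history. Apply Lemma 3 to these formulas $F$ and to the conditional distribution of $x_{R_\ell}$. The formulas $F^*$ supply the missing member of each pair. In all the other formulas, substitute the values of $x$ on $R_\ell-R_{\ell+1}$. This defines stage $\ell+1$.

We have not conditioned on the correctness of earlier stages, so a union bound applies. Stage $d$ is correct except with probability $2dn^{-\gamma/20}$.

Finally, draw $j$ from the binomial distribution with parameters $n$ and $p$. If $j\le n_d$, let $R$ be a uniform subset of $R_d$ of size $j$. Otherwise let $R$ be a uniform set of $j$ sites. By symmetry $R$ is $p$-random. The second case has probability at most $n^\epsilon/n_d$, and in that case we predict 0.

In the first case, we predict 1 exactly when $x$ satisfies a term of $f^1$ whose support misses $R$. This prediction uses only $x_{\bar R}$ and the random sets. It differs from the value of $f^1$ only if $R$ meets the first satisfied term, which has probability at most $w_dn^\epsilon/n_d$. The total error is at most

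$$2dn^{-\gamma/20}+(w_d+1)n^{\epsilon-\gamma}\le n^{-\epsilon}.$$

All the random sets are independent of $x$. For each $R$ we may therefore fix the other sets at their best values, which gives $g_R$. □

**Lemma 4 (Dropoff Lemma)** *With $f,q,\epsilon,p$ as in Theorem 1,*

$$\sum_j(1-\lambda_j)\hat f_j^{\,2}\le n^{-\epsilon}.$$

*Suppose in addition that $\Sigma=\{0,1\}$, and that $\langle h,T_ph\rangle\le\lambda\|h\|^2$ for every $h$ orthogonal to the polynomials of degree at most $k$. Then some such polynomial $P$ has $\|f-P\|^2\le2n^{-\epsilon}+2\lambda$.*

**Proof:** Conditional expectation minimizes squared error, so the first claim follows from (1) and Theorem 1.

For the second, let $P$ be the projection of $f$ on the polynomials of degree at most $k$, and let $h=f-P$. Both $T_p$ and $I-T_p$ are positive semidefinite contractions. The Cauchy–Schwarz inequality for each gives

$$\|h\|^2=\langle f,(I-T_p)h\rangle+\langle f,T_ph\rangle\le\big(n^{-\epsilon/2}+\sqrt\lambda\,\big)\|h\|.$$

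Dividing by $\|h\|$ and squaring gives the claim. □

The second part follows the reduction from noise stability to approximation in [CGMV26]. It gives a sufficient condition for the Gram–Schmidt method proposed in [FJS91], and the condition makes no reference to circuits.

## 5 SHALLOW QUANTUM CIRCUITS

The outputs of a quantum circuit need not be local functions of the input and of independent random bits. So the indirect method of [FJS91], which composes the target with its sampler, is not available. Conditioning on some of the outputs can also create long-range correlations among the rest. Theorem 1 is unaffected by either difficulty.

### 5.1 LOCAL CHANNELS

A *channel* assigns to each $u\in\{0,1\}^n$ a random bit string $y$. Call it *$b$-local* if there are sets $L_1,\dots,L_n$ of output positions with two properties:

- Each $L_i$ has at most $b$ elements, and each output position lies in at most $b$ of the sets.
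- For every set $Q$ of input positions, the distribution of the outputs outside $\bigcup_{i\in Q}L_i$ does not depend on $u_Q$.

Consider a quantum circuit of depth $D$ made of arbitrary one-qubit and two-qubit gates. Apply it to $|u\rangle$ together with any number of ancillas, in any joint state that does not depend on $u$, and measure all the qubits. This channel is $2^D$-local, with $L_i$ the forward light cone of input $i$. Indeed, flipping $u_i$ before the circuit is the same as applying a unitary supported on $L_i$ after it. That leaves the reduced state of the other qubits unchanged.

### 5.2 BOUNDS FOR PARITY AND FOR LEARNING

**Theorem 2** *For all $b,d,A$ there is an $\epsilon>0$ such that the following holds for large $n$. Let $y$ be the output of a $b$-local channel on input $u\in\{0,1\}^n$. Let $f(u,y)$ be computed by a circuit of depth $d$ and size at most $n^A$, and put $a(u)=\Pr[f(u,y)=1\mid u]$. For any product distribution on $u$, the coefficients of $a$ in the $\phi$ basis satisfy*

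$$\sum_{|B|\ge n^{1-\epsilon}}\hat a_B^{\,2}\le2b^2n^{-\epsilon}.$$

*In particular, for uniform $u$,*

$$\Pr\big[f(u,y)=u_1\oplus\dots\oplus u_n\big]\le\tfrac12+\sqrt2\,b\,n^{-\epsilon/2}.$$

**Proof:** Take $\epsilon$ and $p$ from Theorem 1 with $c=2^{b+1}$. Each $L_i$ meets fewer than $b^2$ of the others. So the inputs can be divided into at most $b^2$ classes, within each of which the sets $L_i$ are disjoint.

Fix a class $C$. Define a string $x$ with $n$ sites by putting $x_i=(u_i,y_{L_i})$ for $i\in C$, and a fixed symbol at every other site. An alphabet of size $2^{b+1}$ suffices. Let $v$ consist of the bits of $u$ and $y$ that do not appear in $x$.

For each value of $v$, the function $f$ is computed from $x$ by a circuit of depth $d$ and size at most $n^A$. Apply Theorem 1 to the conditional distribution of $x$ given $v$, and average over $v$. We obtain predictors with

$$\Pr\big[g_R(v,x_{\bar R})\ne f(u,y)\big]\le n^{-\epsilon}.$$

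Let $Q=R\cap C$. The pair $(v,x_{\bar R})$ consists of the inputs outside $Q$ and the outputs outside $\bigcup_{i\in Q}L_i$. By locality, the function $a_R(u)=E[g_R(v,x_{\bar R})\mid u]$ does not depend on $u_Q$. Its coefficient at $B$ therefore vanishes whenever $B$ meets $Q$. Since $|a-a_R|\le1$, Parseval's identity gives

$$E_R\sum_{B\cap R\cap C\ne\emptyset}\hat a_B^{\,2}\le E_{R,u}\big[(a-a_R)^2\big]\le E_{R,u}\big[\,|a-a_R|\,\big]\le n^{-\epsilon}.$$

A set $B$ that meets $R$ does so in some class. Summing over the classes, we get

$$\sum_B\big(1-(1-p)^{|B|}\big)\,\hat a_B^{\,2}\le b^2n^{-\epsilon}.$$

For $|B|\ge1/p=n^{1-\epsilon}$ the first factor exceeds $1/2$, which proves the first claim.

For uniform $u$, the probability that $f$ agrees with parity differs from $1/2$ by exactly $|\hat a_{\{1,\dots,n\}}|$. This proves the second claim. □

The second claim, for constant-depth quantum circuits, is Slote's conjecture.

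The first claim also gives a learning algorithm. From uniform examples $(u,f(u,y))$, estimate every coefficient of order below $n^{1-\epsilon}$, as in [LMN89]. With high probability this yields an approximation to $a$ with mean squared error $O(n^{-\epsilon})$, in time $2^{O(n^{1-\epsilon}\log n)}$. The learner is classical and does not see $y$.

## 6 SHALLOW QUANTUM CIRCUITS WITH COPIES

### 6.1 OVERVIEW

In Section 5 each input bit occupies one qubit. The classical samplers of [FJS91] may read each bit many times. We now give the quantum circuit the same freedom, and find that it changes the answer.

For each $j$ we build a test that never passes when the Hamming weight $|u|$ equals $j$, and occasionally passes otherwise. An OR over many repetitions then rules out every weight except the true one.

Weight tests on many copies of the input were used by Grier, Morris, and Wu [GMW26], with quantum gates of unbounded fan-in. Our gates have bounded fan-in. In place of a large gate we use postselection on entangled pairs, in the spirit of [TD04]. Ordinary pairs would make the probability of passing exponentially small. We avoid this by using pairs that are only slightly entangled.

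### 6.2 ANALYSIS OF THE CONSTRUCTION

**Lemma 5** *Let $n=2^h\ge2$ and $0\le j\le n$. There is a constant-depth circuit of two-qubit gates, acting on $|u\rangle$ and $O(n)$ ancillas in state $|0\rangle$, for which all ancillas are measured to be zero with probability*

$$\frac{(|u|-j)^2}{Z\,n^{2h}},\qquad\text{where } 1\le Z=Z(u)\le300.$$

**Proof:** Put $\eta=n^{-1/2}$ and $\alpha_i=u_i-j/n$. Take a complete binary tree with $n$ leaves. For each edge, prepare two qubits in the state proportional to $|00\rangle+\eta|11\rangle$, and give one to each endpoint.

Assign a vector to each vertex as follows, listing the qubit of the parent edge first:

- the root has $|10\rangle+|01\rangle$;
- every other internal vertex has $|0\rangle|00\rangle+\eta|1\rangle(|10\rangle+|01\rangle)$;
- leaf $i$ has $|0\rangle+\eta\alpha_i|1\rangle$.

Each vertex applies to its qubits a unitary that takes its normalized vector to the all-zero state. At leaf $i$ this is a one-qubit gate controlled by $u_i$. Different vertices act on disjoint sets of at most three qubits, so the depth is constant.

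Up to normalization, the amplitude of the all-zero outcome is the inner product of the vertex vectors with the edge states. Expand it according to the set of edges in state $|11\rangle$. The root requires exactly one of its edges to be in the set. Every other internal vertex requires either none of its edges, or its parent edge and exactly one child edge. So only the paths from the root to a leaf contribute.

The path to leaf $i$ contributes $\eta^h\cdot\eta^{h-1}\cdot\eta\alpha_i=n^{-h}\alpha_i$. The sum over all leaves is $n^{-h}(|u|-j)$. The product of the squared norms of the edge and vertex vectors is

$$Z=(1+\eta^2)^{2n-2}\cdot2\cdot(1+2\eta^2)^{n-2}\prod_i(1+\eta^2\alpha_i^2)\le2e^5<300.$$

Squaring the sum and dividing by $Z$ gives the result. □

**Theorem 3** *Every symmetric Boolean function of $n$ bits is computed, with one-sided error $2^{-\Omega(n)}$, by a constant-depth quantum circuit acting on $n^{O(\log n)}$ copies of the input, followed by a classical circuit of depth three and size $n^{O(\log n)}$. Consequently, polynomial-size $QNC^0$ followed by $AC^0$ computes with bounded error a total Boolean function outside $AC^0$.*

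**Proof:** Pad the input with zeros so that $n=2^h$. For each weight $j$ at which the function is 0, run $300n^{2h+1}$ independent repetitions of the test in Lemma 5, each on its own copy of $u$. Accept if, for every such $j$, some repetition gives the all-zero outcome. This rule is an AND of ORs of ANDs.

If the function is 0 at $u$, then the test for $j=|u|$ never passes. Otherwise every tested $j$ has $(|u|-j)^2\ge1$, and we reject with probability at most $(n+1)e^{-n}$.

For the second statement, regard all the copies together as an input of length $N=n^{O(\log n)}$. Consider the function that is 1 when the copies are equal and their common value has odd parity. The input qubits serve only as controls, so the classical circuit can read them and check equality. The total size is polynomial in $N$.

An $AC^0$ circuit for this function would compute the parity of $n$ bits in constant depth and size $n^{O(\log n)}$. But depth $d$ requires size $2^{\Omega(n^{1/(d-1)})}$ [Has86]. □

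If entangled advice is allowed, the tree is unnecessary. Place the leaf qubits in the uniform superposition of the strings of weight one. The test then passes with probability at least $(|u|-j)^2/(en^2)$, and still never passes when $|u|=j$. So polynomially many copies suffice for parity. This shows that the bound on $|L_i|$ cannot be dropped from Theorem 2.

## 7 COMPARISON OF APPROACHES

For the distributions that they cover, the results of [Has86, LMN89, FJS91, CGMV26] are quantitatively much stronger than Theorem 1. Our parameters resemble those of the first restriction arguments [FSS81, Ajt83], which also pass from $n$ variables to a small power of $n$ while keeping widths constant. The gain is that Lemma 3 applies to every distribution. This is also what allows it to be iterated, since no property of the distribution has to survive conditioning. The use of a conditionally independent copy in Lemma 2 is related to the planting proof of the spread lemma in [MNSZ22].

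Slote's proof for linear-size circuits uses the fact that they have sublinear approximate degree. For general $AC^0$ circuits the approximate degree can be $n^{1-\delta}$ for any $\delta>0$ [BT17], and we know of no sublinear upper bound. Theorem 1 avoids the need for one. Its predictors read almost all of the input, but they omit entire light cones, and that is all the argument requires.

Parity was recently shown to lie outside $QAC^0$, the class of constant-depth quantum circuits with Toffoli gates of unbounded fan-in [Ope26]. That model has no fan-out gates. In Theorem 2 the classical circuit may use each measurement outcome, and each intermediate value, any number of times.

Theorem 1 does not give a distribution-free learning algorithm. If $q$ is supported on a good error-correcting code, for example, then erasures can be corrected and every function is predictable. To turn the Dropoff Lemma into a learner, one also needs information about the eigenfunctions of $T_p$, such as the condition in Lemma 4.

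## 8 OPEN QUESTIONS

The exponent $\epsilon$ in Theorem 1 decreases with both the depth and the exponent of the size. Section 3.2 shows only that it cannot reach $1/2$. Is the dependence on size necessary? Does any form of the theorem hold for circuits of quasi-polynomial size?

Theorem 2 gives inverse polynomial correlation with parity, and concentration below order $n^{1-\epsilon}$. For a quantum circuit without advice, does the spectrum in fact concentrate at polylogarithmic order? That would give a quasi-polynomial learning algorithm. It may require more than locality, which is the only property of quantum circuits that our proof uses.

Finally, can the number of copies in Theorem 3 be made polynomial without advice?
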